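# The Optimal Cost of Resource Allocation in an *n*-Node Tandem Queueing System, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ exponential nodes in series with Poisson arrivals. A controller sees all queues and buys service rate at each node so as to minimize the long-run average of resource and holding costs. We assume that the full-speed loads are bounded away from 0 and 1, and that the cost of deviating from the arrival rate grows at most polynomially. We prove that the optimal cost in excess of the fluid cost equals, up to a constant factor, the value of an explicit convex program in $2n$ variables. We also construct a policy that attains this order. The factor depends only on the constants in the two assumptions. It does not depend on $n$, on the holding costs or on the prices of the resources. As an application, we compare the optimum with policies in which each node sees only its own queue.

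**Keywords:** Markov decision problem; Tandem system; Service rate control; Average cost; Approximation guarantee

## 1. Introduction

We consider a tandem queueing system in which the service rate of each node depends on the resources allocated to it. Such systems model production lines, packet routes and pipelines of speed-scalable processors. Every stable policy serves at the arrival rate on average, so it pays at least a fluid cost $g_0$. The controller can influence only the excess over $g_0$. This excess comes from randomness, which must be absorbed either by queues or by changes of speed. Dynamic programming characterizes the optimal cost $g^*$, but its state space has one dimension per node.

The single queue is well understood. George and Harrison (2001) gave an efficient algorithm for it. Berry and Gallager (2002) found the square-root tradeoff between excess service cost and delay, and Vineeth and Mukherji (2013) studied this tradeoff for the controlled M/M/1 queue. For queues in series, most results concern the form of the optimal policy; see Rosberg et al. (1982), Weber and Stidham (1987), Veatch and Wein (1994) and Xia et al. (2017). Ata et al. (2023) solve related diffusion models numerically in high dimension.

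Two papers are closest to ours. Liu et al. (2015) studied two nodes with different resource and holding costs, under policies in which each node uses only its own queue length. They proposed full-state policies and $n$ nodes as further problems. Vaze and Nair (2019) obtained a constant competitive ratio for any number of nodes, with power-law costs and equal holding costs. Their bound concerns the total cost. It does not determine the order of $g^*-g_0$, which can be an arbitrarily small part of $g^*$. Our main result determines this order for full-state policies, any $n$ and arbitrary holding costs, under assumptions (A1) and (A2) below. We know of no earlier result of this kind.

The proof borrows several general ideas. Pooling independent fluctuations by a square-root rule is classical in inventory theory (Eppen, 1979). Our queue lengths follow a multiplicative cascade (Kahane and Peyrière, 1976). The link between such products and Carleson packing conditions comes from harmonic analysis (Fefferman et al., 1991). Extending a Markov chain while prescribing the conditional law of the new coordinate is in the spirit of Diaconis and Fill (1990).

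Section 2 describes the model, and Section 3 gives the balance equations and the convex program. Section 4 contains the structural properties and the main results. Section 5 concludes. The properties are proved in the appendices.

## 2. Model description

Customers arrive at node 1 in a Poisson stream, whose rate we take to be 1. They visit nodes $1,\dots,n$ in order, and all buffers are infinite. With $a\in[0,\bar a_j]$ units of resource, node $j$ serves at exponential rate $\mu_j(a)$. Put $\bar\mu_j=\mu_j(\bar a_j)$. There are two costs per unit time.

1. *Resource cost:* $c_j(a)$ at node $j$. The functions $c_j$ and $\mu_j$ are continuous, strictly increasing and zero at 0.
2. *Holding cost:* $h_j>0$ for each customer at node $j$.

The system starts empty. Let $Y_0(t)$ count arrivals and $Y_j(t)$ completions at node $j$. The queue lengths are $X_j=Y_{j-1}-Y_j$.

A policy may use the whole history and independent random numbers. It may also mix allocations, which averages their rates and costs. Thus it chooses rates $r_j\in[0,\bar\mu_j]$, with $r_j=0$ when $X_j=0$, and pays $\hat c_j(r_j)$. Here $\hat c_j$ is the convex envelope of $c_j\circ\mu_j^{-1}$. We regard the arrival stream as node 0, with $r_0=1$.

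Fix a subgradient $\gamma_j$ of $\hat c_j$ at 1, and define
$$
\phi_j(v)=\hat c_j(1+v)-\hat c_j(1)-\gamma_jv\ge0,\qquad \bar\phi_j(v)=\phi_j(v)+\phi_j(-v).
$$
We assume that there are constants $\varepsilon\in(0,\frac12]$, $q\ge1$ and $\kappa\ge1$ such that, for all $j$:

**(A1)** $1+\varepsilon\le\bar\mu_j\le1/\varepsilon$.

**(A2)** $\phi_j(tv)\le\kappa t^q\phi_j(v)$ whenever $t\ge1$ and $tv\in[-1,\bar\mu_j-1]$.

Multiplying a cost function by a positive price does not affect (A2). The assumption holds with $q=2$ if the ratios $\max\hat c_j''/\min\hat c_j''$ are bounded. Under (A1) it also holds for arbitrary multiples of $r^{\alpha_j}$ with bounded exponents $\alpha_j\ge1$.

Throughout, $C$ denotes constants that depend only on $\varepsilon,q,\kappa$. The symbol $\asymp$ means equality up to such constants.

## 3. Optimization problem and balance equations

The average cost of a policy $f$ is
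$$
g(f)=\limsup_{T\to\infty}\frac1T\,E\int_0^T\sum_{j=1}^n\big[\hat c_j(r_j(t))+h_jX_j(t)\big]\,dt .
$$
Let $g^*=\inf_fg(f)$ and $g_0=\sum_j\hat c_j(1)$.

If $g(f)<\infty$, the time-averaged laws of $(X(t),r(t))$ are tight. We call any limit point $(X,r)$ a *steady state* of $f$. Let $T_jx$ be the state that follows $x$ after a completion at node $j$. Dynkin's formula gives
$$
E\sum_{j=0}^n r_j\,[F(T_jX)-F(X)]=0 \tag{1}
$$
for bounded $F$. By truncation and dominated convergence, (1) also holds for Lipschitz $F$. In particular $Er_j=1$. Put
$$
w_j=EX_j,\qquad d_j=E(r_j-1)^+=E(1-r_j)^+\le1 .
$$
Then $d_0=0$ and $w_j\ge\Pr(X_j\ge1)\ge\varepsilon$. Fatou's lemma and Jensen's inequality, the latter applied separately to the positive and negative parts of $r_j-1$, give
$$
g(f)-g_0\ge\sum_{j=1}^n\big[\bar\phi_j(d_j)+h_jw_j\big]. \tag{2}
$$

We now define the convex program. For nodes $j<k$, the interval $(j,k]=\{j+1,\dots,k\}$ is the set of queues between them. For a vector $s$ and an interval $I$, write $s(I)=\sum_{i\in I}s_i$. A family of intervals is *laminar* if any two members are nested or disjoint. For positive vectors $\delta,s\in\mathbb R^n$, with $\delta_0=0$, let
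$$
S(\delta,s)=\max_{\mathcal F\text{ laminar}}\ \sum_{(j,k]\in\mathcal F}\frac1{(\delta_j+\delta_k)^2\,s(j,k]} .
$$
Define
$$
\Phi=\inf_{\delta\in(0,\varepsilon]^n,\ s>0}\Big\{\sum_{j=1}^n\Big[\bar\phi_j(\delta_j)+h_j\log\frac1{\delta_j}+h_j^2s_j\Big]+S(\delta,s)\Big\}. \tag{3}
$$
The objective is convex, because $1/(x^2y)$ is convex for $x,y>0$. Every laminar family extends to a binary tree. Hence $S=S_{0n}$ can be evaluated in $O(n^3)$ operations from
$$
S_{jk}=\frac1{(\delta_j+\delta_k)^2s(j,k]}+\max_{j<l<k}(S_{jl}+S_{lk}),
$$
where an empty maximum is zero.

The variable $\delta_j$ is the typical change of speed at node $j$. The counts of nodes $j$ and $k$ then fluctuate against each other by at least about $1/(\delta_j+\delta_k)$. For a fixed family $\mathcal F$, minimizing the terms of (3) that involve $s$ gives
$$
2\min\Big\{\sum_ih_i\Big(\sum_{I\in\mathcal F,\,I\ni i}\xi_{iI}^2\Big)^{1/2}:\ \sum_{i\in I}\xi_{iI}=\frac1{\delta_j+\delta_k}\ \text{ for } I=(j,k]\in\mathcal F\Big\}.
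$$
So each fluctuation is divided among the queues between the two nodes, and each queue holds the root of the sum of squares of its shares. The logarithmic term in (3) is the stock that keeps node $j$ from starving.

## 4. Structural properties and the optimal cost

A *gap* of a set of nodes is an interval $(j,k]$ whose ends are consecutive members of the set. The first property expresses $S$ scale by scale.

**Property 4.1 (scale decomposition).** *For $\delta\in(0,1]^n$ and $\ell\ge0$, let $\mathcal N_\ell=\{0\le j\le n:\delta_j\le2^{-\ell}\}$. Put*
$$
S^\circ(\delta,s)=\sum_{\ell\ge0}\ \sum_{I\text{ gap of }\mathcal N_\ell}\frac{4^\ell}{s(I)} .
$$
*Then $S/8\le S^\circ\le6S$.*

The second property constrains every policy.

**Property 4.2 (necessary stock).** *In every steady state:*

*(i) $d_j>0$ and $\log(1/(\varepsilon d_j))\le Cw_j$ for $j\ge1$;*

*(ii) $S(d,s)\le C\sum_jh_jw_j$, where $s_j=w_j/h_j$.*

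The third property provides a schedule for the nodes to follow.

**Property 4.3 (schedule).** *Let $\delta\in(0,\varepsilon]^n$ and $s>0$. There is a Markov jump process with bounded rates that determines real positions $Z_0=Y_0,Z_1,\dots,Z_n$ and numbers $\chi_j\in[0,1]$, $\nu_j\in[0,\varepsilon/8]$ with the following properties.*

*(i) The differences $N_j=Z_{j-1}-Z_j$ are positive and bounded. At all times,*
$$
\sum_jh_jEN_j\le\sum_jh_j^2s_j+CS(\delta,s).
$$

*(ii) For $j\ge1$, the position $Z_j$ has three kinds of jumps:*

- *own jumps of size $1$, at rate $\chi_j$;*
- *carried jumps with sizes in $[0,1]$, whose total of rate times size is $1-\chi_j$;*
- *correcting jumps with sizes in $[-1,1]$, at total rate at most $\nu_j$.*

*Arrivals and the own jumps of different nodes are distinct events.*

*(iii) At all times, $\|1-\chi_j\|_{L^q}+\|\nu_j\|_{L^q}\le C\delta_j$.*

Properties 4.1 and 4.2 are proved in Appendix A, and Property 4.3 in Appendix B. They lead to the main result.

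**Theorem 1.** *Under (A1) and (A2) there is $K=K(\varepsilon,q,\kappa)$ such that, for every $n$ and all positive holding costs,*
$$
\Phi/K\le g^*-g_0\le K\Phi .
$$
*Moreover, each feasible point $(\delta,s)$ of (3) yields a policy whose excess cost is at most $K$ times the objective value at that point.*

**Proof.** For the lower bound, take a steady state of a policy $f$ of finite cost. Insert $\delta_j=\varepsilon d_j$ and $s_j=w_j/h_j$ in (3). We have $\bar\phi_j(\delta_j)\le\bar\phi_j(d_j)$, $h_j^2s_j=h_jw_j$ and $S(\delta,s)=\varepsilon^{-2}S(d,s)$. Property 4.2 and (2) now give $\Phi\le C(g(f)-g_0)$.

For the upper bound, fix $(\delta,s)$ and take the schedule of Property 4.3. Put
$$
\theta=\frac\varepsilon{36},\qquad u_j=\frac{2q+5}{\theta}\log\frac1{\delta_j},\qquad D_j=Y_j-Z_j+\sum_{i\le j}u_i .
$$
Then $D_0=0$ and
$$
X_j=N_j+u_j+D_{j-1}-D_j. \tag{4}
$$

*The policy.* Let
$$
v_j=4\nu_j+\frac\varepsilon4(1-\chi_j)+\frac{\delta_j}4 .
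$$
Thus $\delta_j/4\le v_j\le\varepsilon$ and $\|v_j\|_{L^q}\le C\delta_j$. A nonempty node $j$ uses rate $1+v_j$ if $D_j<0$, and rate $1-v_j$ otherwise. These rates are feasible by (A1).

At a completion at node $j$, the controller makes an own jump of $Z_j$ with probability $\min(1,\chi_j/r_j)$. It generates further own jumps at rate $(\chi_j-r_j)^+$. Their total intensity is $\chi_j$, so the schedule keeps its law.

*The tracking error.* A completion matched with an own jump does not change $D_j$. All jumps of $D_j$ have size at most 1. Its drift is within $\nu_j$ of $r_j-1$. Its total of rate times squared jump size is at most
$$
|r_j-\chi_j|+(1-\chi_j)+\nu_j. \tag{5}
$$
Let $V_j^\pm=e^{\pm\theta D_j}$ and let $\mathcal L$ be the generator. We use $e^y\le1+y+y^2$ for $|y|\le1$.

Suppose that $X_j>0$. The drift has size between $3v_j/4$ and $5v_j/4$, and it is positive exactly when $D_j<0$. The quantity (5) is at most $9v_j/\varepsilon$. Treating the cases $V_j^\pm>1$ and $V_j^\pm\le1$ separately, we obtain
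$$
\mathcal LV_j^\pm\le-\tfrac\theta2v_jV_j^\pm+2\theta v_j. \tag{6}
$$

Suppose that $X_j=0$. The drift is within $\nu_j$ of $-1$, and (5) equals $1+\nu_j$. So (6) still holds for $V_j^+$, while $\mathcal LV_j^-\le2\theta V_j^-$. In this case (4) gives $V_j^-\le e^{-\theta u_j}V_{j-1}^-$.

Therefore, in every state,
$$
\mathcal LV_j^+\le-\tfrac{\theta\delta_j}8V_j^++2\theta v_j,\qquad
\mathcal LV_j^-\le-\tfrac{\theta\delta_j}8V_j^-+2\theta v_j+3\theta e^{-\theta u_j}V_{j-1}^- .
$$
The rates, jumps and initial values are bounded, so Dynkin's formula applies. We have $Ev_j\le C\delta_j$ and $24e^{-\theta u_j}/\delta_j\le\frac12$. Hence, as $t\to\infty$,
$$
\limsup EV_j^+\le C,\qquad \limsup EV_j^-\le C+\tfrac12\limsup EV_{j-1}^- .
$$
Since $V_0^-=1$, induction gives $\limsup Ee^{\theta|D_j|}\le C$, uniformly in $j$.

*The cost.* By (4),
$$
\limsup EX_j\le\limsup EN_j+C\log(1/\delta_j).
$$
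In the schedule of Appendix B, $EN_j$ is constant in time. So Property 4.3(i) bounds the holding cost by $C$ times the objective in (3).

If $X_j=0$, then $D_j-D_{j-1}\ge u_j$. Hence $\limsup\Pr(X_j=0)\le Ce^{-\theta u_j/2}\le C\delta_j^q$. It follows that $\limsup E|r_j-1|^q\le C\delta_j^q$. Convexity and (A2) give
$$
\phi_j(v)\le\kappa\,(1+|v/\delta_j|^q)\,\bar\phi_j(\delta_j),
$$
so $\limsup E\phi_j(r_j-1)\le C\bar\phi_j(\delta_j)$. The mean queues are bounded, so the time average of $Er_j$ tends to 1. The resource cost is therefore at most $g_0+C\sum_j\bar\phi_j(\delta_j)$. ∎

For two nodes, eliminating $s$ from (3) gives
$$
g^*-g_0\asymp\inf_{\delta\in(0,\varepsilon]^2}\Big\{\bar\phi_1(\delta_1)+\bar\phi_2(\delta_2)+\frac{h_1}{\delta_1}+\frac{h_2}{\delta_1+\delta_2}+\frac{\min(h_1,h_2)}{\delta_2}+h_2\log\frac1{\delta_2}\Big\}.
$$
The fifth term shows that the fluctuations of node 2 can be stored in the cheaper queue. The fourth shows that storing them in queue 1 requires node 1 to be flexible.

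Call a policy *local* if $r_j$ is a function of $X_j$ alone, as in Liu et al. (2015). Let $g_{\rm loc}$ be the infimum of the cost over local policies.

**Theorem 2.** *Under (A1) and (A2), the following statements hold.*

*(i) $g_{\rm loc}-g_0\asymp\sum_j\Phi_j$, where $\Phi_j=\inf_{0<\delta\le\varepsilon}\{\bar\phi_j(\delta)+h_j/\delta\}$.*

*(ii) If $B\ge1$ and $\bar\phi_j\le B\bar\phi_{j-1}$ on $(0,\varepsilon]$ for all $j\ge2$, then $g_{\rm loc}-g_0\le CB(g^*-g_0)$.*

*(iii) For quadratic costs on $[0,2]$, the ratio $(g_{\rm loc}-g_0)/(g^*-g_0)$ is unbounded already for $n=2$. It is also unbounded for equal holding costs as $n$ grows.*

**Proof.** (i) A local policy of finite cost defines a Jackson network with state-dependent rates, once we ignore the customers held permanently below the largest zero of each rate function. Its stationary law is a product of one-node laws (Jackson, 1963). So the local problem splits into $n$ one-node problems.

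For one node, take any steady state $(X,r)$. By (1) and Jensen's inequality, the local rule $x\mapsto E[r\mid X=x]$ gives the same law of $X$ at no greater cost. Now apply Theorem 1 with $n=1$.

(ii) Take any feasible point of (3), and use $\max(\delta_{j-1},\delta_j)$ in $\Phi_j$. With $\bar\phi_0=0$, the arithmetic–geometric mean inequality gives
$$
\Phi_j\le\bar\phi_j(\delta_j)+B\bar\phi_{j-1}(\delta_{j-1})+h_j^2s_j+\frac1{(\delta_{j-1}+\delta_j)^2s_j}.
$$
The singletons form a laminar family, so $\sum_j\Phi_j\le(1+B)\Phi$.

(iii) Here $\varepsilon=\frac12$, $q=2$ and $\kappa=1$. For $t\ge4$, take $\hat c_1(r)=r^2$, $\hat c_2(r)=tr^2$, $h_1=t^{-1/2}$ and $h_2=1$. Then $\Phi_2\asymp t^{1/3}$. The point $\delta=(\frac12,t^{-1/2})$, $s=(t,1)$ gives $\Phi\le C\log t$.

Next let $n=2^L-1$ with $L\ge2$, and let all $h_j=1$. If $j$ is an odd multiple of $2^\ell$, take $\hat c_j(r)=8^\ell r^2$. Then $\sum_j\Phi_j\asymp nL$. Choose $\delta_j=2^{-\ell-1}L^{-1/6}$ and $s_j=L^{2/3}$. Property 4.1 gives $S\le CnL^{2/3}$, and the other terms of (3) satisfy the same bound. So the ratio is at least $L^{1/3}/C$. ∎

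## 5. Conclusion

Under (A1) and (A2), a convex program with two variables per node gives the optimal excess cost of a tandem line up to a constant factor. The constant in the proof is large, and the policy is randomized and has memory. Three questions remain.

(i) The constant $K$ is not uniform as $\varepsilon\to0$. A formula that also covers nodes close to their capacity would be desirable.

(ii) It would be useful to attain the same order with a simple function of the queue lengths and a small constant.

(iii) The proof uses exponential service and the linear order of the nodes. It does not cover general service times, feedback or a shared resource pool.

## Appendix A

**Proof of Property 4.1.** The gaps of all the sets $\mathcal N_\ell$ form a laminar family. If $(j,k]$ is a gap of $\mathcal N_\ell$, then $4^\ell\le4/(\delta_j+\delta_k)^2$. Summing over $\ell$ gives $S^\circ\le\frac{16}3S$.

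Conversely, let $\mathcal F$ be laminar. Assign to $(j,k]\in\mathcal F$ the largest $\ell$ with $j,k\in\mathcal N_\ell$. Then $(\delta_j+\delta_k)^{-2}\le4^{\ell+1}$. The interval is a union of $m$ gaps $I_1,\dots,I_m$ of $\mathcal N_\ell$, and
$$
\frac1{s(I_1)+\dots+s(I_m)}\le\frac1{m^2}\sum_{i=1}^m\frac1{s(I_i)}. \tag{7}
$$
The members of $\mathcal F$ that are assigned to $\ell$ and contain a given gap are nested, so their values of $m$ are distinct. Since $\sum m^{-2}<2$, we get $S\le8S^\circ$. ∎

**Proof of Property 4.2.**

*Step 1: a steady node must fluctuate.* Let $U=\sum_i\alpha_iY_i$, where $\sum\alpha_i=0$, $\sum|\alpha_i|=2$ and $|\alpha_j|=1$ for some $j$. Then $U$ is a linear function of $X$. Suppose that $d_i\le d$ whenever $\alpha_i\ne0$. We claim that
$$
\Pr(|U|\le z)\le(8z+9)d\qquad(z\ge0). \tag{8}
$$
Take an even convex function $F$ with $F''=1$ on $[-z-1,z+1]$ and $F''=0$ elsewhere, so that $|F'|\le z+1$. By (1),
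$$
0\ge E\Big[F'(U)\sum_i\alpha_i(r_i-1)\Big]+\tfrac12E[r_j;|U|\le z].
$$
Since $E|r_i-1|=2d_i$, we get $E[r_j;|U|\le z]\le8(z+1)d$. Adding $E(1-r_j)^+\le d$ proves (8). In particular,
$$
\Pr\big(|U|\le1/(64d)\big)\le\tfrac14\qquad\text{if }0<d\le\tfrac1{72}. \tag{9}
$$

*Step 2: proof of (i).* Applying (8) to $Y_0-Y_j$ shows that $d_j>0$. Equation (1) also gives
$$
E[r_j;X_j=x]=E[r_{j-1};X_j=x-1].
$$
Summing over $x$ and using (A1), we get $\Pr(X_j\le x)\le d_j+\varepsilon^{-1}\Pr(X_j\le x-1)$. Hence $\Pr(X_j\le x)\le2d_j\varepsilon^{-x}$. At $x=\lfloor2w_j\rfloor$ the left side is at least $\frac12$. Together with $w_j\ge\varepsilon$, this proves (i).

*Step 3: a packing inequality.* Let $k_0=0$, and let $k_{m+1}$ minimize $d_j$ over $k_m<j\le n$, until $n$ is reached. Start from the intervals $(k_m,k_{m+1}]$. Recursively split each interval $(p,p']$ with $p'-p\ge2$ at a node $j$ that minimizes $d_j$ over $p<j<p'$. This gives a forest $\mathcal T$, and $d_p,d_{p'}\le d_j$ at every split.

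For $I=(p,p']\in\mathcal T$, put $d_I=\max(d_p,d_{p'})$. We show that
$$
\sum_{J\in\mathcal T,\ J\subseteq I}\frac1{d_J^2\,w(J)}\le Cw(I). \tag{10}
$$
Applying (9) to $Y_p-Y_{p'}$ gives $w(I)\ge1/(Cd_I)$ when $d_I\le\frac1{72}$. For larger $d_I$ the same bound follows from $w(I)\ge\varepsilon$. This handles the term $J=I$.

Now consider a split of some $J=(p,p']$ at $j$, with children $J^-$ and $J^+$. Both children have $d_{J^\pm}=d_j$. Let $A=X(J^-)$ and $B=X(J^+)$, with means $a$ and $b$. Then
$$
\Lambda_J:=\sqrt{(a+b)(A+B)}-\sqrt{aA}-\sqrt{bB}\ \ge\ \frac{(\sqrt{bA}-\sqrt{aB})^2}{2\sqrt{(a+b)(A+B)}}\ \ge0,
$$
where $0/0=0$. Put
$$
U=\frac{bA-aB}{a+b}=\frac{bY_p+aY_{p'}}{a+b}-Y_j .
$$
The event $\{A\le4a,\ B\le4b\}$ has probability at least $\frac12$. On it, $\Lambda_J\ge\frac1{64}U^2(1/a+1/b)$. If $d_j\le\frac1{72}$, then (9) yields
$$
E\Lambda_J\ge2^{-20}d_j^{-2}(1/a+1/b).
$$
The sum of $E\Lambda_J$ over all splits inside $I$ telescopes. It is at most $E\sqrt{w(I)X(I)}\le w(I)$.

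Each split with $d_j>\frac1{72}$ contributes at most $2\cdot72^2/\varepsilon$ to the left side of (10). There are at most $|I|\le w(I)/\varepsilon$ such splits. This proves (10).

*Step 4: proof of (ii).* We use the standard Carleson embedding argument. Let $\langle\cdot\rangle_I$ be the average over $I$ with weights $w_i$. Put $M_i=\max\{\langle\sqrt h\rangle_I:\ i\in I\in\mathcal T\}$. The power mean inequality gives
$$
w(I)/s(I)=\langle1/h\rangle_I^{-1}\le\langle\sqrt h\rangle_I^2 .
$$
For each $t>0$, apply (10) to the maximal intervals with $\langle\sqrt h\rangle_I^2>t$, and then integrate over $t$. We obtain
$$
\sum_{I\in\mathcal T}\frac1{d_I^2s(I)}\le\sum_{I\in\mathcal T}\frac{\langle\sqrt h\rangle_I^2}{d_I^2w(I)}\le C\sum_iw_iM_i^2\le4C\sum_iw_ih_i. \tag{11}
$$
The last step is Doob's $L^2$ maximal inequality on each tree.

Every gap of $\{j:d_j\le2^{-\ell}\}$ belongs to $\mathcal T$. Indeed, its interior nodes have larger $d_j$ than both of its ends. So none of them is some $k_m$, and none is the splitting node of a strictly larger interval containing the gap. It follows that $S^\circ(d,s)$ is at most $\frac43$ times the left side of (11). Property 4.1 completes the proof. ∎

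## Appendix B

**Proof of Property 4.3.** Put $Q=2q$. We will choose a constant $M\ge4$ in Step 2 and a constant $R\ge100$ in Steps 3 and 4.

*Step 1: a tree with geometrically growing scales.* Add a fictitious node $n+1$ to each set $\mathcal N_\ell$ of Property 4.1. Define sets $\mathcal M_\ell\supseteq\mathcal N_\ell$ as follows, starting from $\mathcal M_0=\mathcal N_0$. If a gap of $\mathcal N_{\ell+1}$ contains at least eight gaps of $\mathcal M_\ell$, divide them into consecutive groups of four to seven. Let $\mathcal M_{\ell+1}$ consist of $\mathcal N_{\ell+1}$ and the ends of these groups.

These sets decrease to some $\mathcal M_L=\{0,n+1\}$. Each gap of $\mathcal M_{\ell+1}$ has at most six nodes of $\mathcal M_\ell$ in its interior.

Write $S=S(\delta,s)$, and choose $s_{n+1}$ so large that $\sum_{\ell\le L}4^\ell/s_{n+1}\le S$. Let $W_\ell$ and $W'_\ell$ be the sums of $4^\ell/s(I)$ over the gaps of $\mathcal N_\ell$ and of $\mathcal M_\ell$, respectively. Property 4.1 gives $\sum_{\ell\le L}W_\ell\le7S$. By (7), $W'_{\ell+1}\le W_{\ell+1}+W'_\ell/4$. Hence $\sum_{\ell\le L}W'_\ell\le10S$.

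The *level* $\ell_j$ of a node $1\le j\le n$ is the largest $\ell$ with $j\in\mathcal M_\ell$. Put $R_j=R2^{\ell_j}$, so that $R_j\ge1/\delta_j$.

Starting from $(0,n+1]$, recursively split each interval at an interior node of maximal level. Let $I_j$ be the interval split at $j$, with left and right parts $I_j^-$ and $I_j^+$. Let $A_j=\{i:I_i\supseteq I_j\}$ be the set of ancestors of $j$, including $j$.

All nodes of $A_j$ have level at least $\ell_j$. Those of level $\ell$ lie inside one gap of $\mathcal M_{\ell+1}$, so there are at most six of them. Thus
$$
\sum_{i\in A_j}R_i^{-\alpha}\le21R_j^{-\alpha}\qquad(\alpha=\tfrac12,\,1). \tag{12}
$$
The intervals $I_j^\pm$ contain the two gaps of $\mathcal M_{\ell_j}$ adjacent to $j$. Each gap is used at most twice at its level, so
$$
\sum_jR_j^2\Big(\frac1{s(I_j^-)}+\frac1{s(I_j^+)}\Big)\le20R^2S. \tag{13}
$$

*Step 2: the law of the schedule.* We give each interval $I$ of the tree a random stock $N_I$ with mean $m_I$. At the root, $N_I=m_I=1$. Let $\zeta_1,\dots,\zeta_n$ be independent, with density proportional to $(1-|\zeta|)^Q$ on $(-1,1)$.

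Consider $I=I_j$, and use the subscripts $\pm$ for its two parts. Define
$$
m_\pm^2=\Big(\frac{s(I^\pm)}{s(I)}m_I\Big)^2+M^2R_j^2,\qquad \tau=\min\Big(\frac12,\frac{MR_j}{2m_I}\Big).
$$
Let $\vartheta_\pm$ be the point of $[\tau,1-\tau]$ nearest to $s(I^\pm)/s(I)$. Then $\vartheta_-+\vartheta_+=1$. Put
$$
\sigma_j=R_j+\frac{2\tau}M(N_I-m_I),\qquad N_\pm=m_\pm+\vartheta_\pm(N_I-m_I)\pm\sigma_j\zeta_j. \tag{14}
$$
Clearly $EN_\pm=m_\pm$. We show by induction that $\Theta_I=N_I/m_I$ and $\sigma_j$ are positive, and that
$$
E\Theta_I^{-Q}\le2,\qquad E\sigma_j^{-Q}\le2R_j^{-Q}. \tag{15}
$$

Let $\omega_0=2\tau m_I/(MR_j)=\min(1,m_I/(MR_j))$. Then $\sigma_j=R_j(\omega_0\Theta_I+1-\omega_0)$. By convexity, the claims for $\sigma_j$ follow from those for $\Theta_I$.

Fix a sign and put $\omega=\vartheta_\pm m_I/m_\pm$. If $\omega>\frac12$, then $\vartheta_\pm>\tau$, and so $\vartheta_\pm\le s(I^\pm)/s(I)$. In this case
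$$
1-\omega^2\ge M^2R_j^2/m_\pm^2. \tag{16}
$$
Thus $\omega<1$ in all cases. Since $m_\pm\ge MR_j$, we also have $\omega\le\omega_0$. Now (14) can be written as
$$
\Theta_\pm=(\omega\Theta_I+1-\omega)(1\pm\beta\zeta_j),\qquad
0<\beta=\frac{R_j}{m_\pm}\,\frac{\omega_0\Theta_I+1-\omega_0}{\omega\Theta_I+1-\omega}\le\frac{R_j\omega_0}{m_\pm\omega}=\frac{2\tau}{M\vartheta_\pm}\le\frac2M .
$$
In particular $\Theta_\pm>0$. We also have $\beta^2\le8(1-\omega)/M^2$. This is immediate for $\omega\le\frac12$. Otherwise it follows from $\beta\le2R_j/m_\pm$ and (16).

By symmetry and Taylor's formula, $E(1+b\zeta_j)^{-Q}\le1+C_Qb^2$ for $|b|\le\frac12$. Choose $M^2\ge16C_Q$. Conditioning on $\Theta_I$ and using convexity gives
$$
E\Theta_\pm^{-Q}\le\Big(1+\frac{1-\omega}2\Big)(1+\omega)\le2 .
$$
This proves (15).

Write $N_j$ and $m_j$ for the values at the leaf $(j-1,j]$. At each split,
$$
\frac{m_-^2}{s(I^-)}+\frac{m_+^2}{s(I^+)}=\frac{m_I^2}{s(I)}+M^2R_j^2\Big(\frac1{s(I^-)}+\frac1{s(I^+)}\Big).
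$$
By (13), $\sum_jm_j^2/s_j\le(1+20M^2R^2)S$. Since $2h_jm_j\le h_j^2s_j+m_j^2/s_j$, the estimate in (i) holds under this law. The $N_j$ are bounded because the tree is finite.

Define $Z_0=Y_0$ and $Z_j=Z_{j-1}-N_j$ for $1\le j\le n+1$. For each tree interval $I=(p,p']$, the difference $Z_p-Z_{p'}-N_I$ is deterministic. Hence, for $I_j=(p,p']$,
$$
Z_j=\vartheta_+Z_p+\vartheta_-Z_{p'}+\sigma_j\zeta_j+\text{constant}.
$$
Suppose that $Z_p$ and $Z_{p'}$ move by $\Delta_p$ and $\Delta_{p'}$ while $\zeta_j$ stays fixed. Then $Z_j$ moves by the convex combination
$$
\Delta=\Big(\vartheta_++\frac{2\tau}M\zeta_j\Big)\Delta_p+\Big(\vartheta_--\frac{2\tau}M\zeta_j\Big)\Delta_{p'}. \tag{17}
$$

*Step 3: the dynamics.* We start $\zeta$ from the product law above. Each *line* $(\zeta_i)_{i\in A_j}$ will be a Markov jump process by itself. Its jumps are labelled *main* or *correcting*. They move each $Z_i$, $i\in A_j\cup\{0,n+1\}$, by an amount $\Delta_i$. This amount lies in $[0,1]$ for a main jump and in $[-1,1]$ for a correcting jump.

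Consider a line with invariant law $\pi$. The *forward speed* of $i$ is the total of rate times $\Delta_i$ over the main jumps out of a state. Write the stationary flow of main jumps as $\pi(dy)\Gamma(y,\cdot)$, where $y$ is the state *after* the jump. This is possible because the rates are bounded and $\pi$ is invariant. The *backward speed* of $i$ is $b_i(y)=\int\Delta_i\,d\Gamma(y,\cdot)$. Statements about $\Gamma$ hold almost everywhere, and we make no correcting jumps on the exceptional null sets.

For node $j$, put $z_j=\sigma_j(1-|\zeta_j|)$ and
$$
\chi(z)=\min\big(1,(z/\sqrt{R_j}-1)^+\big),\quad\chi_j=\chi(z_j),\quad
\eta_j=\frac1{\max(z_j,\sqrt{R_j})},\quad H_j=\sum_{i\in A_j}\eta_i .
$$
Going down the tree, we construct the line of $j$ so that:

(a) the product law is invariant;

(b) all forward speeds equal 1;

(c) all backward speeds satisfy $|b_i-1|\le C_1H_j$.

All constants in this step depend only on $q$. By (12) we can take $R$ so large that $C_1H_j\le1$ for all $j$. Then (c) implies $b_i\le2$.

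The induction starts with the empty line. Its only jumps are the arrivals, which are main jumps with $\Delta_0=\Delta_{n+1}=1$.

Now suppose that the *upper line*, indexed by $A_j\setminus\{j\}$, has been constructed. It determines $Z_p$, $Z_{p'}$ and $\sigma_j$. We add node $j$ by the following rules.

- At a correcting jump of the upper line, $\zeta_j$ is unchanged.
- At a main jump of the upper line, $Z_j$ is unchanged with probability $\chi_j$. Otherwise $\zeta_j$ is unchanged, and $Z_j$ is carried by the amount (17).
- At rate $\chi_j$, the position $Z_j$ makes an own jump of size 1. This is a main jump.

Since $\chi_j=0$ for $z_j\le\sqrt{R_j}$, these rules keep $|\zeta_j|<1$. By (17) and (b) for the upper line, the carried jumps have speed $1-\chi_j$. So (b) holds for the new line.

To obtain (a) we need further correcting jumps. Fix the upper state $y$ and write $\sigma=\sigma_j$. Under the product law, $x=\sigma\zeta_j$ has conditional density
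$$
\rho_\sigma(x)=\tfrac{Q+1}2\,\sigma^{-Q-1}(\sigma-|x|)_+^Q .
$$
Put $\psi_\sigma(x)=\chi(\sigma-|x|)\rho_\sigma(x)$.

Consider a main jump into $y$. Let $\sigma'$ be the value of $\sigma_j$ before it, and let $\bar\Delta=\vartheta_+\Delta_p+\vartheta_-\Delta_{p'}$. Then $|\sigma-\sigma'|\le\bar\Delta\le1$. The part of the law for which $Z_j$ stays has density $\psi_{\sigma'}(x+\bar\Delta)$ after the jump. The carried part has density $\rho_\sigma(x)-\frac{\sigma'}\sigma\psi_{\sigma'}(x\sigma'/\sigma)$. Their sum is $\rho_\sigma+F'$, where
$$
F(x)=\int_{x\sigma'/\sigma}^{x+\bar\Delta}\psi_{\sigma'}(u)\,du .
$$
The interval of integration has length $\Delta$, given by (17), and $\Delta\le2\bar\Delta$.

If $\zeta_j$ never changed, the product law would be invariant. Under our rules, the net inflow therefore has density $G'(x)$ with respect to $\pi(dy)\,dx$, where
$$
G(x)=\int F(x)\,d\Gamma(y,\cdot)-\int_{x-1}^x\psi_\sigma(u)\,du .
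$$

In these formulas, both arguments of $\psi$ are within 1 of $(\sigma,x)$. If $z_j<\sqrt{R_j}-2$, all these values of $\psi$ vanish. Otherwise, on this neighbourhood, $\psi$ is at most $C\rho$ and has Lipschitz constant at most $C\eta_j\rho$, where $\rho=\rho_\sigma(x)$. In the latter case we also have $1/\sigma\le C\eta_j$. Consequently
$$
|F'|+|F-\Delta\psi_\sigma|\le C\bar\Delta\,\eta_j\rho. \tag{18}
$$
Both $\int\Delta\,d\Gamma$ and $\int\bar\Delta\,d\Gamma$ are convex combinations of $b_p$ and $b_{p'}$. By (c) for the upper line,
$$
|G|+|G'|\le C(1+C_1)H_j\rho,\qquad G=0\ \text{ where }z_j<\sqrt{R_j}-2. \tag{19}
$$

We now add two flows, with $y$ fixed:

- mass $G'(x)\,dx\,du$ from $x$ to $x+u$, for $u\in[0,1]$;
- mass $G(x)\,dx$ from $x$ to $x+1$.

A negative mass is sent in the opposite direction. The first flow has net inflow $-G'(x)+G(x)-G(x-1)$, and the second has net inflow $G(x-1)-G(x)$. Together they cancel $G'$.

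Divide the flow out of $x$ by $\rho_\sigma(x)$ to obtain jump rates, and label these jumps correcting. By (19), they occur only where $z_j\ge\sqrt{R_j}-3\ge7$. There $\rho$ and $\eta_j$ change by bounded factors over unit distances. So the total rate of these jumps is at most $C_2H_j$. The balance equation now holds and the rates are bounded, which proves (a).

It remains to check (c). For a node $i$ of the upper line, the new backward speed is $\int\Delta_i(1+F'/\rho)\,d\Gamma$. By (18), it differs from $b_i$ by at most $C\eta_j$. The backward speed of $j$ is
$$
\frac{\psi_\sigma(x-1)}{\rho}+\int\Delta\,\big[1-\chi(\sigma'(1-|\zeta_j|))\big]\,d\Gamma
=\chi_j+(1-\chi_j)\int\Delta\,d\Gamma+O(\eta_j).
$$
The constants in these two error terms use only $b_p,b_{p'}\le2$, so they do not depend on $C_1$. Taking $C_1$ larger than both proves (c).

*Step 4: conclusion.* Run all nodes together, with independent random choices at different nodes. Each line evolves as constructed and is stationary. Each $N_j$ is a function of one line, so it has the law of Step 2 at all times. This gives (i).

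Statement (ii) holds with $\nu_j=C_2\sum_{i\in A_j}H_i$. Since $\eta_i\le R_i^{-1/2}$, two applications of (12) give $\nu_j\le441C_2R^{-1/2}$. We fix $R$ so that this is at most $\varepsilon/8$.

Finally, $\sigma_j$ and $\zeta_j$ are independent, and $E(1-|\zeta_j|)^{-Q}=Q+1$. By (15), $Ez_j^{-Q}\le CR_j^{-Q}$. Minkowski's inequality and (12) then give $\|\nu_j\|_{L^q}\le C/R_j$. Markov's inequality gives
$$
E(1-\chi_j)^q\le\Pr\big(z_j<2\sqrt{R_j}\big)\le CR_j^{-Q/2}=CR_j^{-q}.
$$
Since $1/R_j\le\delta_j$, this proves (iii). ∎
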